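\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the directions selected by a neural network regression estimate with random restarts}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
The projection pursuit estimate of Braun, Kohler and Walk (2019) trains a network with one hidden layer from many randomly drawn directions and keeps the run with the smallest penalized training error. We ask how far the directions of this run are from the true ones. With $K=n^{\kappa+o(1)}$ neurons per direction and $2/5<\kappa<2/3$, the error is of exact order $(K/\log n)^{1/4}n^{-1/2}$, and its limit is the solution of a maximization problem over independent Poisson processes. For a single direction the limit is normal, with the efficient covariance matrix multiplied by an explicit factor of order $\sqrt{K/\log n}$. For $\kappa>2/3$ a deterministic tilt of order $K/n$ takes over, towards directions in which the design is wider. The loss comes from the selection rule: for a single direction and $2/5<\kappa<1/2$, a quadratic polynomial fitted to the training errors of the same runs yields a $\sqrt n$-consistent and efficient estimate.

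\section{Introduction}

\subsection{Scope of this article}
Braun, Kohler and Walk (2019) showed that a neural network estimate computed by gradient descent can reach the univariate rate of convergence, up to a logarithmic factor, in a projection pursuit model. Their sigmoids are so steep that the inner weights practically do not move. The directions of the model are therefore learned in one place only, namely in the final comparison of the training errors of many random restarts.

Their theorem concerns the regression function. In projection pursuit the directions are of interest in themselves, since they are the part of the fit which is interpreted. This leads to the question studied here: \emph{which restart wins, and how accurate are its directions?} The restarts form a fine net, so the winner resembles a profile least squares estimate, and one might expect the rate $n^{-1/2}$. We show that for wide networks a different mechanism decides. Polynomially many essentially different restarts fit the signal almost equally well, and the winner is one whose neurons happen to fit the noise exceptionally well. Its distribution is governed by extreme value theory.

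\subsection{Projection pursuit}
Let $d\ge2$ and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with
\[
Y=m(X)+\epsilon,\qquad m(x)=\sum_{s=1}^r g_s(c_s^Tx).
\]
We make the following assumptions.
\begin{itemize}
\item[(A1)] $X$ is uniformly distributed on a convex body $\Omega\subseteq[-A,A]^d$, where $A\ge1$. The error $\epsilon\sim N(0,\tau^2)$, $\tau>0$, is independent of $X$.
\item[(A2)] The unit vectors $c_1,\dots,c_r$ are linearly independent. Each $g_s:\R\to\R$ is continuously differentiable and is not a polynomial of degree at most $r$ on the interval $c_s^T\Omega$. (If $r=1$, it suffices that $g_1$ is not constant there.)
\item[(A3)] The $r$ sets $\{x\in\Omega: c_s^Tx\text{ is an endpoint of }c_s^T\Omega\}$ are pairwise disjoint.
\end{itemize}
Condition (A3) is void for $r=1$, and it holds whenever $\Omega$ has a smooth boundary. We write $\ell_s$ for the length of $c_s^T\Omega$.

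For $t=(t_1,\dots,t_r)$ in $\mathcal T=c_1^\perp\times\dots\times c_r^\perp$ set
\[
\psi_t(x)=\sum_{s=1}^r g_s'(c_s^Tx)\,t_s^Tx,\qquad
Q(t)=\inf\EXP\Big|\psi_t(X)-\sum_{s=1}^r f_s(c_s^TX)\Big|^2,
\]
where the infimum is over Lipschitz functions $f_s$. Then $Q(t)=t^T\Sigma t$ for a symmetric operator $\Sigma$ on $\mathcal T$, which is positive definite by Lemma \ref{le2} below. For $r=1$, $\tau^2\Sigma^{-1}$ is the semiparametric efficiency bound for $c_1$ (cf.\ Newey and Stoker (1993)).

\subsection{Main results of this article}
Let the network have $K=n^{\kappa+o(1)}$ neurons per direction. For $2/5<\kappa<2/3$ we show that the error of the selected directions is of exact order
\[
\Big(\frac{K}{\log n}\Big)^{1/4}\frac1{\sqrt n},
\]
and we find its limit distribution for every $r$, including all constants. For $\kappa>2/3$ the error multiplied by $n/K$ converges to an explicit constant vector. Both results hold for the algorithm as it is run, with data-dependent thresholds, a fixed penalty constant and finitely many gradient steps on all weights.

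The reason is as follows. An error $t$ in the directions raises the residual sum of squares by about $nQ(t)$. Each of the $r$ groups of neurons lowers it by roughly a $\chi^2$ variable with of order $K$ degrees of freedom. This variable fluctuates on the scale $\sqrt K$ and decorrelates over angles of order $1/K$. If $\kappa>2/5$, polynomially many nearly independent copies compete, and the gaps between the largest of them are of order $\sqrt{K/\log n}$. Equating this with $n\|t\|^2$ gives the rate. The tilt arises because the number of degrees of freedom depends on the direction.

Our second theorem shows, for $r=1$ and $2/5<\kappa<1/2$, that the list of training errors still contains all the information needed for efficient estimation.

\subsection{Discussion of related results}
The closest work is Braun, Kohler and Walk (2019), whose estimate we analyze. Braun, Kohler and Krzy\.zak (2019) select among random directions in the same way for deeper networks. Neither paper studies the selected directions.

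With smooth estimates of the link function and suitable smoothing parameters, least squares estimates a direction at the rate $n^{-1/2}$; see Hall (1989) and H\"ardle, Hall and Ichimura (1993). Bietti et al.\ (2022) recover a single index by a gradient flow in which the direction moves. Lanteri, Maggioni and Vigogna (2020) use partitioning estimates of the link, but estimate the direction separately. Step functions enter the profile criterion in the monotone single index model; see Balabdaoui, Durot and Jankowski (2019) and Balabdaoui and Groeneboom (2020).

The usual theory of discontinuous criteria (Kim and Pollard (1990)) is based on their local increments. It does not describe our situation, where the error extends over polynomially many correlation lengths of the criterion. Quadratic forms in the noise are known to dominate other undersmoothed semiparametric estimates (Cattaneo, Crump and Jansson (2014)), but there they act through a central limit theorem. We are not aware of an earlier limit theorem of extreme value type for projection pursuit directions.

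Several of our tools are borrowed. The observation that the inner weights are frozen is due to Braun, Kohler and Walk (2019). Annihilating ridge functions by directional derivatives is the method of Diaconis and Shahshahani (1984). We compare maxima by interpolation, as in Chernozhukov, Chetverikov and Kato (2015) and Koike (2019). Poisson limits for Gaussian extremes are classical (Pickands (1969), Piterbarg (1996)); we prove the version for triangular arrays which we need. The calculation in Remark 2 is the continuous Gumbel-max identity (cf.\ Maddison, Tarlow and Minka (2014)).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_v$ for the derivative in direction $v$. The letters $c$, $C$ and $\eta$ denote positive constants which do not depend on $n$ and may change from line to line.

We write $U\prec V$ or $U=O_\prec(V)$ if for every $D>0$ there is a $C$ such that $\PROB\{|U|>(\log n)^CV\}\le n^{-D}$ for large $n$, uniformly in the deterministic directions and indices involved. Polynomially many such bounds hold simultaneously.

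\subsection{Outline}
Section \ref{se2} defines the estimates, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Definition of the estimates}\label{se2}
Let $\sigma(u)=1/(1+e^{-u})$ and fix $\alpha>0$. We consider the networks
\[
f(x)=a_0+\sum_{s=1}^r\sum_{k=1}^K a_{s,k}\,\sigma(\beta_{s,k}^Tx+\beta_{s,k,0})
\]
and the criterion
\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\frac\alpha n\|a\|^2,
\end{equation}
where $a$ is the vector of all outer weights. Define cells
\[
J_k=\big[-\sqrt dA+(k-1)h,\,-\sqrt dA+kh\big)\quad(k=1,\dots,K-1),\qquad h=\frac{2\sqrt dA}{K-1}.
\]

A \emph{run} is determined by a tuple $\be=(e_1,\dots,e_r)$ of unit vectors. Set $b_{s,1}=-\sqrt dA-h/(n+1)$. Divide $J_k$ into $n+1$ equal intervals, and let $b_{s,k+1}$ be the midpoint of the leftmost one which contains no $e_s^TX_i$. (Braun, Kohler and Walk allow any empty interval.) Start from
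\[
a=0,\qquad\beta_{s,k}=n^2Ke_s,\qquad\beta_{s,k,0}=-n^2Kb_{s,k},
\]
and apply $\lceil Kn(\log n)^2\rceil$ gradient steps of size $1/(3rK)$ to all weights. Let $F(\be)$ be the final value of (\ref{crit}).

Let $\cE$ consist of $I_n$ tuples whose components are drawn uniformly from the unit sphere, independently of each other and of the data. The \emph{selected directions} are
\[
\hat\bc=\arg\min_{\be\in\cE}F(\be).
\]
Order and signs of the directions cannot be identified. Whenever a tuple is compared with $\bc=(c_1,\dots,c_r)$, we choose them so that its distance to $\bc$ is minimal.

For $r=1$ we define a second estimate from the same runs. Let $\rho=n^{-1/4}/\log n$. Take all $e\in\cE$ which, after a change of sign if necessary, lie within distance $\rho$ of $\hat\bc$, and let $z(e)$ be their projections onto $\hat\bc^\perp$. Fit a polynomial of degree two on $\hat\bc^\perp$ to the points $(z(e),F(e))$ by least squares. Let $z^*$ be its minimizer ($z^*=0$ if this is not well defined), and set
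\[
\tilde\bc=(\hat\bc+z^*)/\|\hat\bc+z^*\|.
\]

\section{Main results}\label{se3}
We assume throughout that, for some $\eta_0>0$,
\begin{equation}\label{par}
\frac{\log K}{\log n}\to\kappa\in\Big(\frac25,1\Big),\qquad K^{r(d-1)+\eta_0}\le I_n\le n^{1/\eta_0}.
\end{equation}
Let $\mathcal P_1,\dots,\mathcal P_r$ be independent Poisson processes, where $\mathcal P_s$ lives on $c_s^\perp\times\R$ and has intensity $dy\,e^{-x}dx$. Choose one point $(y_s,x_s)$ from each $\mathcal P_s$ so as to maximize
\begin{equation}\label{W}
W=\sum_{s=1}^r\sqrt{\ell_s}\,x_s-Q(y_1,\dots,y_r),
\end{equation}
and let $T=(y_1,\dots,y_r)$ be the maximizing locations. For all $\zeta,R>0$ only finitely many points satisfy $x\ge\zeta\|y\|^2-R$, and ties have probability zero. Hence $T$ is well defined. Almost surely none of its $r$ components vanishes.

\begin{theorem}\label{th1}
Assume (A1)--(A3) and (\ref{par}), and define $\delta_n>0$ by
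\[
\delta_n^2=\frac{2\tau^2}{n\sqrt{(d-1)(5\kappa-2)\,h\log n}}.
\]
\textbf{a)} If $K/n=o(\delta_n)$, in particular if $\kappa<2/3$, then
\[
\frac{\hat\bc-\bc}{\delta_n}\to T\quad\text{in distribution.}
\]
\textbf{b)} Let $\kappa>2/3$, and assume that each $c_s^Tx$ has a unique maximizer $x_s^+$ and a unique minimizer $x_s^-$ on $\Omega$. Let the $s$-th component of $\nu\in\mathcal T$ be the projection of $x_s^+-x_s^-$ onto $c_s^\perp$. Then
\[
nh\,(\hat\bc-\bc)\to\frac{\tau^2}2\Sigma^{-1}\nu\quad\text{in probability.}
\]
\end{theorem}

\noindent\textbf{Remark 1.}
For smoothness $p\in(0,1]$, Braun, Kohler and Walk take $K=\lceil(n/(\log n)^3)^{1/(2p+1)}\rceil$ and $I_n\sim K^{rd}$. On the relevant intervals our $g_s$ satisfy their smoothness condition for every such $p$. Part a) applies for $1/4\le p<3/4$ and gives the rate $n^{-(4p+1)/(8p+4)}$ up to a logarithmic factor. Part b) applies for $p<1/4$. Neither limit depends on $I_n$ or $\alpha$, so additional restarts do not help.

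\medskip\noindent\textbf{Remark 2.}
Let $r=1$. The points $(y,x-Q(y)/\sqrt{\ell_1})$ form a Poisson process with the product intensity $e^{-Q(y)/\sqrt{\ell_1}}dy\,e^{-x}dx$. Hence $T\sim N(0,\sqrt{\ell_1}\,\Sigma^{-1}/2)$, and part a) becomes
\[
\sqrt{\frac n{\Lambda_n}}\,(\hat\bc-\bc)\to N(0,\tau^2\Sigma^{-1}),\qquad
\Lambda_n=\sqrt{\frac{\ell_1/h}{(d-1)(5\kappa-2)\log n}}.
\]
The winner thus behaves like an efficient estimate which has seen only $n/\Lambda_n$ observations.

\medskip\noindent\textbf{Remark 3.}
The vector $\nu$ is the gradient of the sum of the widths of $\Omega$ in the $r$ directions. If $r=1$, $\Omega$ is the cube and no coordinate of $c_1$ vanishes, then $\nu\ne0$ unless $c_1$ is a diagonal. If $r=1$ and $\Omega$ is a ball centered at the origin, there is no tilt, and the proof gives a) for all $\kappa\in(2/5,1)$.

\begin{theorem}\label{th2}
Assume (A1), (A2) and (\ref{par}) with $r=1$ and $\kappa<1/2$, and let $g_1'$ be Lipschitz continuous. Then
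\[
\sqrt n\,(\tilde\bc-\bc)\to N(0,\tau^2\Sigma^{-1})\quad\text{in distribution.}
\]
\end{theorem}

\noindent\textbf{Remark 4.}
The bound $\kappa>2/5$ says that $\delta_n/h$ grows polynomially, which is what produces the extreme value behaviour. We prove no limit theorem for $\kappa\le2/5$, that is, for $3/4\le p\le1$ in Remark 1.

\section{Proofs}\label{se4}

\subsection{Reduction to a linear smoother}
By (\ref{par}), with probability tending to one every tuple lies within distance $hn^{-\eta}$ of $\cE$. We condition on such a set $\cE$. For a tuple $\be$ we write $\theta=\|\be-\bc\|$, and $t_s$ for the projection of $e_s$ onto $c_s^\perp$. Thus $\be-\bc=t+O(\theta^2)$. Let $\eps$ and $\bmm$ be the vectors with entries $Y_i-m(X_i)$ and $m(X_i)$. For vectors $v$ and matrices $U$ depending only on the design, Gaussian tail bounds give
\begin{equation}\label{gauss}
v^T\eps\prec\|v\|,\qquad\eps^TU\eps-\tau^2\tr U\prec\|U\|_F.
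\end{equation}

For a unit vector $e$ let $w_e$ be the density of $e^TX$. It is bounded, and $w_e^{1/(d-1)}$ is concave on $e^T\Omega$ by Brunn's theorem. So $w_e$ is unimodal, and $w_e\ge c\gamma^{d-1}$ at points of $e^T\Omega$ whose distance from the endpoints is at least $\gamma$. Set
\[
p_k=\PROB\{e^TX\in J_k\},\qquad N_k=\#\{i:e^TX_i\in J_k\},\qquad\omega_k=\frac1{1+np_k}.
\]
The choice $\gamma=(nh)^{-1/d}$ and Bernstein's inequality yield
\begin{equation}\label{omega}
\sum_{k:p_k>0}\omega_k\le Kn^{-\eta},\qquad\frac1{1+N_k}\prec\omega_k.
\end{equation}
Primes refer to a second direction $e'$. The joint cell probabilities and counts satisfy
\begin{equation}\label{joint}
p_{kl}\le\frac{Ch^2}{\min\|e\pm e'\|},\qquad N_{kl}-np_{kl}\prec1+\sqrt{np_{kl}}.
\end{equation}

Let $B(e)$ be the $n\times(K-1)$ matrix with entries $1_{J_k}(e^TX_i)$, and let $P(e)$ be the orthogonal projection onto its range. Define the symmetric matrix $L$ by
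\[
v^TLv=\sum_{k=0}^{K-1}(v_{k+1}-v_k)^2,\qquad v_0=v_K=0,
\]
and set $S(e)=B(B^TB+\alpha L)^{-1}B^T$ with $B=B(e)$. For a tuple define $S(\be)$ by the same formula, with $(B(e_1),\dots,B(e_r))$ and $\diag(L,\dots,L)$ in place of $B$ and $L$. Almost surely $P(e)$, $S(e)$ and $S(\be)$ do not depend on signs or order. Omitting empty cells and using $L\le4\,\Id$, we have
\begin{equation}\label{PS}
0\le P(e)-S(e)\le B\diag\Big(\frac{4\alpha}{N_k^2}\Big)B^T,\qquad
\tr P(e)P(e')=\sum_{k,l}\frac{N_{kl}^2}{N_kN_l'}.
\end{equation}
Finally, let $\Phi$ be the matrix whose $i$-th row consists of a one and the indicators of $e_s^TX_i\ge b_{s,k}$. Set $\tilde S=\Phi(\Phi^T\Phi+\alpha\Id)^{-1}\Phi^T$ and
\[
V(\be)=\bmm^T(\Id-\tilde S)\bmm=\min_a\big(\|\bmm-\Phi a\|^2+\alpha\|a\|^2\big).
\]
Call $X_i$ \emph{exceptional} if some $e_s^TX_i$ lies between the left endpoint of a cell and the threshold in that cell.

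\begin{lemma}\label{le1}
The number of exceptional points is $O_\prec(1)$, and
\[
nF(\be)=\|\eps\|^2+V(\be)+2\eps^T(\Id-\tilde S)\bmm-\eps^TS(\be)\eps+O_\prec(1).
\]
The third term on the right is $O_\prec(V(\be)^{1/2})$.
\end{lemma}

\begin{pf}
Let $j=\lceil\log n\rceil$. Each subinterval of a cell has probability at most $Ch/n$, so the first $j$ subintervals of a cell are all occupied with probability at most $(Ch)^j$. The number of points in the first $j$ subintervals of all cells is binomial with mean at most $Cj$. This proves the first claim.

We may assume $\max_i|Y_i|\le n$. Let $\Phi_j$ be the matrix of outputs of the hidden neurons at step $j$, together with a column of ones. With $\lambda=1/(3rK)$ and $\mathbf Y=\bmm+\eps$,
\[
a^{(j+1)}=\Big(\Id-\frac{2\lambda}n(\Phi_j^T\Phi_j+\alpha\Id)\Big)a^{(j)}+\frac{2\lambda}n\Phi_j^T\mathbf Y.
\]
For large $n$ the matrix in brackets has norm at most $1-2\alpha\lambda/n$. Hence $\|a^{(j)}\|\le n^C$ during the whole run.

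At the start, all arguments of $\sigma$ at the data have modulus at least $n/2$. As long as these moduli exceed $n/4$, the gradient with respect to the inner weights is at most $n^Ce^{-n/4}$. There are only polynomially many steps, so by induction the moduli always exceed $n/4$ and no sign changes. Thus $\|\Phi_j-\Phi\|\le n^Ce^{-n/4}$, and $a^{(j)}$ stays within $n^Ce^{-n/4}$ of the recursion with $\Phi$ in place of $\Phi_j$. That recursion ends within $n^C\exp(-c(\log n)^2)$ of its fixed point. Therefore
\[
nF(\be)=\mathbf Y^T(\Id-\tilde S)\mathbf Y+o(1).
\]

If the thresholds are moved to the left endpoints of their cells, only the exceptional rows of $\Phi$ change, and $\Phi\Phi^T$ becomes $\sum_sB(e_s)L_0^{-1}B(e_s)^T$ plus a matrix of rank one. Here $L_0$ arises from $L$ by dropping the term $v_{K-1}^2$. So $\Phi\Phi^T$ and $\mathcal K=\sum_sB(e_s)L^{-1}B(e_s)^T$ differ by a matrix of rank $O_\prec(1)$. The same rank bound holds for
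\[
\tilde S-S(\be)=\alpha(\mathcal K+\alpha\Id)^{-1}-\alpha(\Phi\Phi^T+\alpha\Id)^{-1},
\]
whose norm is at most one. The assertions now follow from (\ref{gauss}) and $(\Id-\tilde S)^2\le\Id-\tilde S$.
\end{pf}

\subsection{The signal term}

\begin{lemma}\label{le2}
$\Sigma$ is positive definite. With probability tending to one, $V(\be)\ge cn\theta^2$ for all $\be\in\cE$. For every $\zeta>0$ there are $\theta_0,C>0$ such that, with probability tending to one,
\[
|V(\be)-nQ(t)|\le\zeta n\theta^2+C(1+nh^2)\quad\text{for all }\be\in\cE\text{ with }\theta\le\theta_0.
\]
\end{lemma}

\begin{pf}
Extend $c_1,\dots,c_r$ to a basis $c_1,\dots,c_d$, and let $v_1,\dots,v_d$ be the dual basis. Derivatives are taken in the sense of distributions on the interior of $\Omega$.

\emph{First step: definiteness.} Suppose that $Q(t)=0$ and, say, $t_1\ne0$. If $r\ge2$, the operator $\partial_{v_1}^2\partial_{t_1}$ annihilates every $\sum_sf_s(c_s^Tx)$, hence also $\psi_t$. But it maps $\psi_t$ to $\|t_1\|^2g_1'''(c_1^Tx)$, contradicting (A2). If $r=1$, use $\partial_{t_1}$ instead.

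\emph{Second step: upper bound.} Approximating on a basis of $\mathcal T$, we find Lipschitz functions $f_{t,s}$, linear in $t$, such that $\phi_t(x)=\psi_t(x)-\sum_sf_{t,s}(c_s^Tx)$ satisfies $\EXP\phi_t(X)^2\le Q(t)+\zeta\|t\|^2/2$. Uniformly on $\Omega$, as $\theta\to0$,
\[
m(x)-\sum_s(g_s-f_{t,s})(e_s^Tx)=-\phi_t(x)+o(\theta).
\]
Replace each $g_s-f_{t,s}$ by a step function with jumps at the thresholds. The error and the jumps are $O(h)$, so $\|a\|^2\le C$. The quadratic form $n^{-1}\sum_i\phi_t(X_i)^2$ converges by the law of large numbers, and the upper bound follows.

\emph{Third step: passage to the population.} For $\theta>0$ let
\[
R_n(\be)=\inf_f\EXP\min\big\{|m(X)-f(X)|/\theta,\ \log n\big\}^2,
\]
where $f$ ranges over all sums of measurable ridge functions with directions $e_1,\dots,e_r$. If $f$ is restricted to the span of the functions $1_{J_k}(e_s^Tx)$, then $(m-f)/\theta$ lies in a vector space of dimension at most $rK+1$. By Theorems 9.4 and 9.5 in Gy\"orfi et al.\ (2002), the integrands then have empirical $L_1$ covers of radius $1/n$ and size at most $n^{CK}$. By Theorem 9.1 there, their sample means and expectations differ uniformly by $O_\prec(\sqrt{K/n})$. The exceptional points change these means by $O_\prec(1/n)$. Hence, with probability tending to one,
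\[
V(\be)\ge n\theta^2(R_n(\be)-o(1))\quad\text{uniformly on }\cE.
\]
By compactness it remains to prove the following for tuples $\be_n\to\be_\infty$, with $n$ running through a subsequence:
\begin{itemize}
\item[(i)] if $\theta_n$ has a positive limit, then $\liminf R_n(\be_n)>0$;
\item[(ii)] if $\theta_n\to0$ and $(\be_n-\bc)/\theta_n\to t$, then $\liminf R_n(\be_n)\ge Q(t)$.
\end{itemize}

\emph{Fourth step: proof of (i) and (ii).} We may assume that $R_n(\be_n)$ has a finite limit. Choose $f_n$ optimal up to $o(1)$, and let $\phi_n$ be $(m-f_n)/\theta_n$ truncated at $\pm\log n$. The truncation acts on a set of measure $o(1)$. Along a subsequence $\phi_n$ converges weakly in $L_2(\Omega)$ to some $\phi$ with $\EXP\phi(X)^2\le\lim R_n(\be_n)$. The functions
\[
\chi_n(x)=\Big(m(x)-\sum_sg_s(e_{n,s}^Tx)\Big)\Big/\theta_n
\]
converge uniformly to some $\chi$, and $\chi=-\psi_t$ in case (ii).

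Let $u_{n,i}\to u_i$ $(i=1,\dots,j)$ be vectors such that every $e_{n,s}$ is orthogonal to at least one $u_{n,i}$. Fix a compact subset of the interior of $\Omega$ and a small $\lambda>0$. On this subset, the iterated difference of $\phi_n-\chi_n$ with increments $\lambda u_{n,1},\dots,\lambda u_{n,j}$ vanishes outside a set of measure $o(1)$. It is bounded in $L_2$, so it tends to zero in $L_1$. Letting $n\to\infty$, dividing by $\lambda^j$ and letting $\lambda\to0$, we get
\begin{equation}\label{ann}
\partial_{u_1}\cdots\partial_{u_j}(\phi-\chi)=0.
\end{equation}

In case (i) some $c_s$, say $c_1$, is parallel to no component of $\be_\infty$. Let $u_{n,s}$ be the projection of $c_1$ onto $e_{n,s}^\perp$, so that $c_1^Tu_s\ne0$. If $\phi=0$, then (\ref{ann}) gives $\partial_{u_1}\cdots\partial_{u_r}m=0$. For $r=1$ this means $g_1'=0$. For $r\ge2$ we apply $\partial_{v_1}$ and get $g_1^{(r+1)}=0$. Both contradict (A2), so $\phi\neq0$.

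In case (ii) we use the dual basis of $e_{n,1},\dots,e_{n,r},c_{r+1},\dots,c_d$. By (\ref{ann}), $\phi+\psi_t$ is annihilated by $\partial_{v_j}$ for $j>r$ and by $\partial_{v_i}\partial_{v_j}$ for $i\ne j$. After dilation about an interior point and mollification, it is an $L_2$ limit of smooth solutions $f$ of these equations on convex neighbourhoods of $\Omega$. For such an $f$, $\partial_{v_s}f$ depends only on $c_s^Tx$, so $f=\sum_sf_s(c_s^Tx)$. Thus $\EXP\phi(X)^2\ge Q(t)$.
\end{pf}

\subsection{The noise term}
We first separate the $r$ directions.

\begin{lemma}\label{le3}
There is a $\theta_0>0$ such that, for $\theta\le\theta_0$,
\[
\eps^T\Big(S(\be)-\sum_sS(e_s)\Big)\eps\prec n^{-\eta}\big(\sqrt K+K^2/n\big).
\]
\end{lemma}

\begin{pf}
Consider two different components $e,e'$ of $\be$. Call a cell \emph{inner} if it lies in the projection of $\Omega$, at distance at least $\gamma_0$ from the endpoints. By (A3) we can fix $\gamma_0,\theta_0>0$ such that, for large $n$, every pair $(k,l)$ with $p_{kl}>0$ contains an inner cell. Inner cells have probability at least $ch$. So (\ref{joint}) gives $N_{kl}/N'_l\prec h+1/(nh)$ for inner $l$, and likewise for inner $k$. With (\ref{omega}) and (\ref{PS}) we obtain
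\begin{equation}\label{cross}
\tr P(e)P(e')\prec1+\frac{K^2}n,\qquad
\tr\,(P(e)-S(e))P(e')\prec n^{-\eta}\Big(1+\frac{K^2}n\Big).
\end{equation}
Indeed, the second sum carries the additional weight $4\alpha/N_k$. For inner $l$ these weights add up to $O_\prec(Kn^{-\eta})$, and for inner $k$ each of them is $O_\prec(1/(nh))$.

Let $U=(\sqrt{\omega_k\omega'_l}\,N_{kl})_{k,l}$. The same distinction of cases gives $\|\EXP U\|_F^2\le\sum p_{kl}^2/(p_kp'_l)\le C$. The matrix $U$ is a sum of $n$ independent matrices of norm at most $C(nh)^{-1/2}$. Its variance parameter is bounded by the largest row or column sum of $(np_{kl}\omega_k\omega'_l)_{k,l}$. Row $k$ has sum at most $Ch\sum_{l:p_l'>0}\omega'_l$ if $k$ is inner, and at most $C/(nh)$ otherwise. Columns are treated in the same way. By the matrix Bernstein inequality (Tropp (2012)), $\|U-\EXP U\|$ is $O_\prec$ of the bound on the summands plus the square root of the variance parameter. Hence
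\begin{equation}\label{U}
\|U-\EXP U\|\prec n^{-\eta}.
\end{equation}

Set $H_s=B(e_s)^TB(e_s)+\alpha L$, $G_s=B(e_s)H_s^{-1/2}$ and $G=(G_1,\dots,G_r)$. Write $G^TG=D+E$, where $D$ consists of the diagonal blocks. Then $0\le D\le\Id$, $\Id+E>0$, and
\[
S(\be)=G(\Id+E)^{-1}G^T,\qquad\sum_sS(e_s)=GG^T.
\]
By (\ref{omega}), each off-diagonal block of $E$ arises from the corresponding $U$ by multiplication on both sides with matrices of norm $O_\prec(1)$. By (\ref{U}), $E$ is therefore the sum of a symmetric matrix of Frobenius norm $O_\prec(1)$ and one of norm $O_\prec(n^{-\eta})$. So the spectral projection $\Pi$ of $E$ for the eigenvalues below $-1/2$ has rank $O_\prec(1)$.

We have $0\le G(\Id+E)^{-1}\Pi G^T\le S(\be)\le\Id$ and $\|G\|^2\le r$. Up to a matrix of bounded norm and rank $O_\prec(1)$, the difference $GG^T-S(\be)$ thus equals $G\bar EG^T$, where $\bar E=E(\Id+E)^{-1}(\Id-\Pi)$. By (\ref{cross}),
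\[
\|G\bar EG^T\|_F^2\le C\|E\|_F^2=C\sum_{s\ne s'}\tr S(e_s)S(e_{s'})\prec1+K^2/n.
\]
For the trace we write $G^TG=(\Id+E)-(\Id-D)$ and $\bar E=E-E\Pi-E^2(\Id+E)^{-1}(\Id-\Pi)$. Since $\tr E=\tr\,(\Id-D)E=0$,
\begin{align*}
|\tr G\bar EG^T|&\le2\tr\Pi+2\tr\,(\Id-D)E^2\\
&=2\tr\Pi+2\sum_{s\ne s'}\tr\,(S(e_s)-S(e_s)^2)S(e_{s'}).
\end{align*}
As $S-S^2\le P-S$, the last sum is bounded by means of (\ref{cross}). The assertion follows from (\ref{gauss}).
\end{pf}

For a unit vector $e$ set
\[
\mu(e)=\EXP\tr S(e),\qquad Z(e)=\eps^TP(e)\eps-\tau^2\tr P(e).
\]

\begin{lemma}\label{le4}
\textbf{a)} $\eps^TS(e)\eps=\tau^2\mu(e)+Z(e)+O_\prec(n^{-\eta}\sqrt K)$.

\noindent\textbf{b)} $|\mu(e)-\mu(c_s)|\le C(1+K\|e-c_s\|)$.

\noindent\textbf{c)} If $x_s^+$ and $x_s^-$ are unique, then, as $n\to\infty$ and $e\to c_s$,
\[
\mu(e)-\mu(c_s)=h^{-1}(e-c_s)^T(x_s^+-x_s^-)+o(K\|e-c_s\|)+O(1).
\]
\end{lemma}

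\begin{pf}
Let $H=\diag(N_k)+\alpha L$, so that $\tr S=K-1-\alpha\tr LH^{-1}$. An additional point in cell $k$ raises $\tr S$ by
\[
\Delta_k=\alpha\,y^TLy/(1+y_k),
\]
where $y$ is the $k$-th column of $H^{-1}$. From $\alpha y^TLy\le y^THy=y_k$ we get $\Delta_k\le1$. The sequence $y$ is nonnegative, vanishes at $0$ and $K$, and is convex on either side of $k$. So it is monotone on either side, and $y^TLy\le2y_k^2\le2/N_k^2$. Hence
\begin{equation}\label{infl}
0\le\Delta_k\le C(1+N_k)^{-2}.
\end{equation}

\textbf{a)} Consider the Doob martingale of $\tr S$ with respect to $X_1,\dots,X_n$. Its increments are bounded. For the $i$-th increment use (\ref{infl}), counting only the half of the sample which does not contain $X_i$. The factor $(1+N_k)^{-2}$ then has expectation at most $C\omega_k^2$ and is itself $O_\prec(\omega_k^2)$. The first bound applies for $i\le n/2$ and the second for $i>n/2$. So the predictable quadratic variation is $O_\prec(n\sum_kp_k\omega_k^4)=O_\prec(Kn^{-\eta})$. The martingale Bernstein inequality (Freedman (1975)) gives $\tr S-\mu\prec n^{-\eta}\sqrt K$. Moreover, $\|P-S\|_F^2\le\tr(P-S)\prec Kn^{-\eta}$ by (\ref{omega}) and (\ref{PS}). Now apply (\ref{gauss}).

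\textbf{b)} Regard $\mu$ as a function of the vector $p$ of cell probabilities. Along the segment from $p$ to $p'$ its derivative is $n\sum_k(p_k'-p_k)\EXP\Delta_k$, where $\Delta_k$ refers to a sample of size $n-1$. Using (\ref{infl}) and integrating, we get
\begin{equation}\label{mu}
|\mu(p')-\mu(p)|\le C\sum_k|\omega'_k-\omega_k|.
\end{equation}
For $|\gamma|\le1/2$ let $\Omega_\gamma$ be the dilation of $\Omega$ by the factor $1+\gamma$ about a fixed interior point. Extend the grid to the whole line, and define $\omega_k^\gamma$ from $p_k^\gamma=\vol\{x\in\Omega_\gamma:c_s^Tx\in J_k\}/\vol\Omega$. With $\chi(x)=x/(1+x)$, unimodality gives
\[
\sum_k(1-\omega_k^\gamma)=\frac{1+\gamma}h\int\chi\big((1+\gamma)^{d-1}nh\,w_{c_s}(u)\big)\,du+O(1).
\]
Since $\chi(\lambda x)/\chi(x)$ lies between $1$ and $\lambda$, it follows that
\begin{equation}\label{sand}
\sum_k(\omega_k^{-\gamma}-\omega_k^\gamma)\le C(1+K\gamma)\qquad(0\le\gamma\le1/2),
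\end{equation}
and all summands are nonnegative. We may assume that $\vartheta=\|e-c_s\|$ is small. Let $O$ be the plane rotation with $Oc_s=e$. Then $e^Tx=c_s^TO^Tx$ and $\Omega_{-C\vartheta}\subseteq O^T\Omega\subseteq\Omega_{C\vartheta}$. So (\ref{mu}) and (\ref{sand}) prove b).

\textbf{c)} Let $j^\pm$ be the integers nearest to $(e-c_s)^Tx_s^\pm/h$, and let cell $k_0$ contain the midpoint of $c_s^T\Omega$. Assume $j^+\ge j^-$; otherwise we merge cells for $c_s$ instead of $e$ in what follows. For the direction $e$ merge the cells $k_0+j^-,\dots,k_0+j^+$ into one, and renumber so that this cell has index $k_0$. Call the new probability vector $p'$, and let $p$ belong to $c_s$.

Appending empty cells at an end, or deleting a pair of off-diagonal entries of $L$, changes $S$ by a matrix of rank at most two, and hence $\tr S$ by at most two. So we may put $p$ and $p'$ on a common index set, and we may treat the middle block separately. Before merging, its contribution to the trace lies between $\sum N_k/(N_k+4\alpha)$ and its number of cells. Therefore
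\[
\mu(e)-\mu(p')=(j^+-j^-)(1+o(1))+O(1).
\]

It remains to compare $p'$ and $p$. For $k>k_0$ we have $p'_k=\vol\{x\in\Omega^+:c_s^Tx\in J_k\}/\vol\Omega$, where $\Omega^+$ arises from $\Omega$ by the rotation $O^T$ about $x_s^+$ and a translation of length at most $h$. Fix $\zeta>0$. As $x_s^+$ is unique, there is a $\zeta'>0$ such that all $x\in\Omega$ with $c_s^T(x_s^+-x)\le2\zeta'$ lie within distance $\zeta$ of $x_s^+$. These points move by at most $\zeta\vartheta+h$. In the half-space $c_s^T(x_s^+-x)\le\zeta'$, the body $\Omega^+$ thus lies between $\Omega_{-\gamma}$ and $\Omega_\gamma$, where $\gamma=C(\zeta\vartheta+h)$. By (\ref{sand}) the corresponding cells contribute at most $C(1+\zeta K\vartheta)$ to (\ref{mu}).

The other cells with $k>k_0$ satisfy $p_k,p_k'\ge c(\zeta)h$ and $\sum|p_k'-p_k|\le C(\vartheta+h)$. They contribute $O((\vartheta+h)/(nh^2))=o(1+K\vartheta)$. The cells with $k<k_0$ are treated in the same way, and $\zeta$ is arbitrary.
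\end{pf}

Set $M=\lceil\exp\sqrt{\log n}\,\rceil$. This sequence grows faster than every power of $\log n$ and more slowly than every power of $n$. Fix orthonormal coordinates in each $c_s^\perp$.

\begin{lemma}\label{le5}
There are positive semidefinite functions $\varrho_{s,n}$ on $c_s^\perp$ with $\varrho_{s,n}(0)=1$, with $0<1-\varrho_{s,n}(z)\le C\|z\|$ for $z\ne0$, and with $\varrho_{s,n}(z)=0$ for $\|z\|_\infty\ge M^2$, such that the following holds. Let $e$ and $e'$ lie within distance $n^{-1/5}$ of $c_s$ and $c_{s'}$, respectively. If $s\ne s'$, then $h\tr P(e)P(e')\prec M^{-\eta}$. If $s=s'$ and $hz$ is the projection of $e'-e$ onto $c_s^\perp$, then
\[
h\tr P(e)P(e')-\ell_s\varrho_{s,n}(z)\prec M^{-\eta}.
\]
\end{lemma}

\begin{pf}
First let $\min\|e\pm e'\|\ge hM$. Each $l$ contributes at most one to the sum in (\ref{PS}). At most $CK\gamma$ cells come within $\gamma=M^{-1/d}$ of the endpoints of $e'^T\Omega$. The others satisfy $N_{kl}/N'_l\prec\gamma^{1-d}/M=\gamma$ by (\ref{joint}). Hence
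\begin{equation}\label{far}
h\tr P(e)P(e')\prec M^{-1/d}.
\end{equation}
This settles the case $s\ne s'$.

Now let $s=s'$ and $\|z\|\le M^3$. Write $x=uc_s+v$ with $v\in c_s^\perp$. Let $f(u,v)$ be the density of $X$, let $w=w_{c_s}$, and set
\[
q_j(u)=\int(1-|z^Tv-j|)_+f(u,v)\,dv,\qquad
\varrho_s(z)=\frac1{\ell_s}\int_{c_s^T\Omega}\sum_{j\in\Z}\frac{q_j(u)^2}{w(u)^2}\,du.
\]
The function $\varrho_s$ is Lipschitz continuous and $\varrho_s(0)=1$. We claim that
\begin{equation}\label{near}
h\tr P(e)P(e')-\ell_s\varrho_s(z)\prec n^{-\eta}.
\end{equation}

Let $\bar f$ arise from $f$ by averaging in $u$ over each cell. Since $f(\cdot,v)$ is a multiple of the indicator of an interval, $\|f-\bar f\|_{L_1}\le Ch$. With $O$ as above, the law of $O^TX$ therefore has total variation distance at most $C(\|e-c_s\|+h)$ from $\bar f$. If $O^TX=uc_s+v$, then
\[
e^TX=u,\qquad e'^TX=u+h\big(z^Tv+O(M^3n^{-1/5})\big).
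\]
Under $\bar f$ the relative position of $u$ in its cell is uniform and independent of the cell and of $v$. Given the cell and $v$, adding $hz^Tv$ shifts the cell index by $j$ with probability $(1-|z^Tv-j|)_+$. Only $|j|\le CM^3$ occur. For each such $j$, consider the step functions whose values on $J_k$ are
\[
\frac{N_{k,k+j}}{nh},\qquad\frac{N_k}{nh},\qquad\frac{N'_{k+j}}{nh}.
\]
By the above and Bernstein's inequality, they have $L_1$ distance $O_\prec(n^{-\eta_1})$ from $q_j$, $w$ and $w$, for some $\eta_1>0$. For the third function we also use that $w$ has bounded variation.

The quantities $N_{k,k+j}^2/(N_kN'_{k+j})$ and $q_j^2/w^2$ lie in $[0,1]$ and vanish outside a $Cn^{-1/5}$-neighbourhood of $c_s^T\Omega$. On this neighbourhood, apart from a set of measure $O_\prec(n^{-\eta})$, we have $w\ge n^{-\eta_1/4}$, and the three errors are at most $n^{-\eta_1/2}$. There the two quantities differ by $O(n^{-\eta_1/4})$. Integration over $u$ and summation over $j$ prove (\ref{near}).

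The kernel $\tr P(e)P(e')$ is positive semidefinite, so by (\ref{near}) the same is true of $\varrho_s$. Set $\varrho_{s,n}(z)=\varrho_s(z)\prod_i(1-|z^{(i)}|/M^2)_+$. For $\|z\|\le M$ the assertion follows from (\ref{near}). For $\|z\|>M$ we have (\ref{far}). In that case either $\varrho_{s,n}(z)=0$, or (\ref{near}) applies as well and gives $\varrho_s(z)\prec M^{-\eta}$.
\end{pf}

\subsection{An auxiliary result from extreme value theory}
For each $n$ let $(\xi_i)_{i\in\Z^{d-1}}$ be a stationary centered Gaussian field with variance one. Distances between sites are measured in the supremum norm. Assume that correlations between different sites are less than one and vanish at distances greater than an integer $R=R_n=n^{o(1)}$. Call $i$ a \emph{peak} if $\xi_i$ is the largest value within distance $R$ of $i$. Let $\gamma_n>0$ be such that $N=\gamma_n^{1-d}$ satisfies $\log N\asymp\log n$, and let $u_n\sim\sqrt{2\log N}$.

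\begin{lemma}\label{le6}
There are numbers $v_n$ such that the marks $x_i=u_n(\xi_i-v_n)$ have the following properties.

\noindent\textbf{a)} The points $(\gamma_ni,x_i)$, where $i$ ranges over the peaks, converge in distribution to a Poisson process with intensity $dy\,e^{-x}dx$.

\noindent\textbf{b)} $\PROB\{i\text{ is a peak},\ x_i>x\}\le e^{-x/2}/N$ for all $x\ge0$, if $n$ is large.

\noindent\textbf{c)} Fix $x\in\R$ and sets of $N^{1+o(1)}$ sites. With probability tending to one, every site $i$ in the set with $x_i>x$ lies within distance $R$ of a peak whose mark is at least $x_i$.
\end{lemma}

\begin{pf}
Let $\varphi$ be the standard normal density and $\Psi$ its tail function. With $r_j=\Cov(\xi_0,\xi_j)$,
\[
q(v)=\PROB\{0\text{ is a peak}\mid\xi_0=v\}=\PROB\{\xi_j-r_j\xi_0\le(1-r_j)v\text{ for }0<\|j\|_\infty\le R\}.
\]
This function is nondecreasing. It is log-concave because Gaussian measures are log-concave.

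Suppose that a site exceeds some level and no site at a distance in $(R,2R]$ does. Then the maximum within distance $2R$ is attained within distance $R$, and so at a peak. Apply this to the site $0$ and the level $v$ with $\Psi(v)=(5R)^{1-d}/2$. By independence and stationarity,
\[
(3R)^{d-1}\,\PROB\{0\text{ is a peak}\}\ge\Psi(v)/2.
\]
Thus $\int\varphi q\ge\exp(-o(u_n^2))$. By monotonicity, $q(v_0)\ge\exp(-o(u_n^2))$ for some $v_0=o(u_n)$. Since $\log q$ is concave and nonpositive, its slope on $[u_n/2,\infty)$ lies between $0$ and $o(u_n)$.

Define $v_n$ by $N\int_{v_n}^\infty\varphi q=1$. The bounds on $q$ give $v_n\sim u_n$, and $\log(\varphi q)$ has slope $-v+o(u_n)$ at $v\ge u_n/2$. This proves b) and
\begin{equation}\label{int}
N\,\PROB\{i\text{ is a peak},\ x_i>x\}\to e^{-x}\qquad(x\in\R).
\end{equation}

For fixed $x$ we have $\PROB\{x_i>x\}=N^{-1+o(1)}$. Consider the pairs of sites at a distance in $(R,3R]$ with one member in a given set of $N^{1+o(1)}$ sites. The expected number of such pairs in which both marks exceed $x$ is $N^{-1+o(1)}$. This proves c).

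Finally, count the peaks with $(\gamma_ni,x_i)$ in a finite union of bounded boxes. Each indicator in this count is independent of those at distances greater than $3R$. By Theorem 1 in Arratia, Goldstein and Gordon (1989), the total variation distance to the Poisson law with the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums the products of the probabilities over pairs within distance $3R$, and $b_2$ sums the joint probabilities over such pairs of different sites. Different peaks are more than $R$ apart, so $b_1+b_2\le N^{-1+o(1)}$. By (\ref{int}), means and void probabilities converge to those of the Poisson process. This implies a) (Resnick (1987), Proposition 3.22).
\end{pf}

\subsection{Proof of Theorem \ref{th1}}
\emph{First step: localization.} Because $\kappa>2/5$, we have $1+nh^2\le n^{-\eta}\sqrt K$. Also $0\le\eps^TS(\be)\eps\prec K$. Compare with an element of $\cE$ which has $\theta\le h$. Lemmas \ref{le1} and \ref{le2} then show that $\hat\bc\to\bc$ in probability.

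For $\theta\le\theta_0$, Lemmas \ref{le1}, \ref{le3} and \ref{le4} a) give
\begin{align}
nF(\be)={}&C_n+V(\be)-\tau^2\sum_s\big(\mu(e_s)-\mu(c_s)\big)-\sum_sZ(e_s)\nonumber\\
&+O_\prec\Big(V(\be)^{1/2}+n^{-\eta}\big(\sqrt K+K^2/n\big)\Big),\label{main}
\end{align}
where the random variable $C_n$ does not depend on $\be$. We have $Z(e_s)\prec\sqrt K$ and $n\delta_n^2\asymp\sqrt{K/\log n}$. The same comparison, now with Lemma \ref{le4} b), shows that with probability tending to one
\begin{equation}\label{loc}
\|\hat\bc-\bc\|\le(\log n)^C(\delta_n+K/n).
\end{equation}

\emph{Second step: proof of b).} Here $\sqrt K\le n^{-\eta}K^2/n$. By (\ref{main}) and Lemmas \ref{le2} and \ref{le4} c),
\[
nF(\be)=C_n+nQ(t)-\frac{\tau^2}h\nu^Tt+o_{\PROB}\big(n\theta^2+K^2/n\big),
\]
uniformly over the part of $\cE$ given by (\ref{loc}). The quadratic function is minimal at $t=\tau^2\Sigma^{-1}\nu/(2nh)$, and $\cE$ contains a tuple whose $t$ is within $h=o(K/n)$ of this point. As $\Sigma$ is positive definite, b) follows.

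\emph{Third step: passage to a lattice.} From now on $K/n=o(\delta_n)$. By Lemma \ref{le4} b) the terms with $\mu$ in (\ref{main}) are $o(n\theta^2+n\delta_n^2)$. (For $r=1$ and a centered ball they vanish, and the error $K^2/n$ from Lemma \ref{le3} is absent. This gives the extension in Remark 3.) Set
\[
\gamma_n=\frac h{M\delta_n},\qquad u_n^2=\frac{(d-1)(5\kappa-2)}2\log n.
\]
Then $u_n^2\sim2\log\gamma_n^{1-d}$ and $n\delta_n^2=\tau^2\sqrt{2/h}/u_n$. Let $\Gamma_s$ be the set of $y\in\gamma_n\Z^{d-1}\subseteq c_s^\perp$ with $\|y\|\le M$. For $y\in\Gamma_s$ let $e_s(y)$ be the unit vector near $c_s$ with projection $\delta_ny$, and set
\[
Z_{s,y}=\frac{Z(e_s(y))}{\tau^2\sqrt{2\ell_s/h}}.
\]
Let $\xi_1,\dots,\xi_r$ be independent centered Gaussian fields on $\gamma_n\Z^{d-1}$, independent of the data, with covariances $\varrho_{s,n}(\delta_n(y-y')/h)$. Lemma \ref{le6} applies to them with $R=M^3$ and yields numbers $v_{n,s}$. Define the sets of marked points
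\[
\mathcal X^Z_s=\{(y,u_n(Z_{s,y}-v_{n,s})):y\in\Gamma_s\},
\]
and define $\mathcal X_s^\xi$ in the same way from $\xi_s$.

Let $\hat y$ be a lattice tuple nearest to the projection of $(\hat\bc-\bc)/\delta_n$ onto $\mathcal T$. By (\ref{loc}) it lies in $\prod_s\Gamma_s$ with probability tending to one, and it suffices to show that $\hat y\to T$ in distribution. Fix a closed set $\mathcal C\subseteq\mathcal T$ and a number $\zeta>0$ below the smallest eigenvalue of $\Sigma$. For $r$ sets $\mathcal X=(\mathcal X_s)$ of marked points let
\[
D_\zeta(\mathcal X)=\sup_{y\in\mathcal C}\big\{W+\zeta(1+\|y\|^2)\big\}-\sup\big\{W-\zeta(1+\|y\|^2)\big\}.
\]
Here $W$ is given by (\ref{W}), and the suprema are over the choices of one point from each $\mathcal X_s$.

By Lemma \ref{le5}, directions $e,e'$ within $n^{-1/5}$ of $c_s$ with $\|e-e'\|\le Ch/M$ satisfy $\|P(e)-P(e')\|_F^2\prec KM^{-\eta}$. Hence $Z(e)-Z(e')\prec\sqrt KM^{-\eta}$, which is negligible compared with $n\delta_n^2$. So if $\be\in\cE$ is within $Ch/M$ of $(e_s(y_s))_s$, then (\ref{main}) and Lemma \ref{le2} give, uniformly,
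\[
-F(\be)/\delta_n^2=C_n'+W+o_{\PROB}(1+\|y\|^2),
\]
where $W$ is evaluated at the points of $\mathcal X^Z$ over $y$. Every lattice tuple has such a neighbour in $\cE$. Since $\hat\bc$ minimizes $F$,
\begin{equation}\label{s3}
\PROB\{\hat y\in\mathcal C\}\le\PROB\{D_\zeta(\mathcal X^Z)\ge0\}+o(1).
\end{equation}

\emph{Fourth step: Gaussian comparison.} Write $i,j$ for the polynomially many indices $(s,y)$. Then $Z_i=\eps^TA_i\eps-\tau^2\tr A_i$, where $A_i$ is a multiple of a projection. For smooth $G$ with bounded derivatives, Gaussian integration by parts gives
\[
\EXP\,Z_iG(Z)=\sum_j\EXP\,\Theta_{ij}\,\partial_jG(Z),\qquad\Theta_{ij}=2\tau^2\eps^TA_iA_j\eps.
\]
By (\ref{gauss}) and Lemma \ref{le5}, $\Theta_{ij}-\Cov(\xi_i,\xi_j)\prec M^{-\eta}$. Since $|\Theta_{ij}|\le C\|\eps\|^2$, the maximum of the absolute differences has expectation $O(M^{-\eta})$. For $0<\lambda<1$,
\[
\frac d{d\lambda}\EXP\,G\big(\sqrt\lambda Z+\sqrt{1-\lambda}\,\xi\big)
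=\frac12\sum_{i,j}\EXP\big(\Theta_{ij}-\Cov(\xi_i,\xi_j)\big)\,\partial_i\partial_jG\big(\sqrt\lambda Z+\sqrt{1-\lambda}\,\xi\big).
\]
Thus $\EXP G(Z)-\EXP G(\xi)\to0$ whenever $\sum_{i,j}|\partial_i\partial_jG|\le(\log n)^C$.

We may assume that $\mathcal C$ meets $\prod_s\Gamma_s$. Replace both maxima in $D_\zeta$ by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ with $\beta=(\log n)^2$, which changes them by $O(1/\log n)$. Compose the result with a fixed smooth nondecreasing function which is $0$ below $-2\zeta/3$ and $1$ above $-\zeta/3$. Each argument of the maxima is an affine function whose coefficients have absolute sum at most $Cu_n$. So the resulting $G$ satisfies the bound on the second derivatives, and
\begin{equation}\label{s4}
\PROB\{D_\zeta(\mathcal X^Z)\ge0\}\le\PROB\{D_\zeta(\mathcal X^\xi)\ge-\zeta\}+o(1).
\end{equation}

\emph{Fifth step: the Poisson limit.} By Lemma \ref{le6} b) and c), the maximum of $x-\zeta'\|y\|^2$ over $\mathcal X_s^\xi$ is bounded above in probability for every $\zeta'>0$. By Lemma \ref{le6} a), the second supremum in $D_\zeta(\mathcal X^\xi)$ is bounded below in probability. Outside an event of arbitrarily small probability, only points in a fixed compact set therefore matter for the event on the right of (\ref{s4}). By Lemma \ref{le6} c) they can be replaced by peaks at distance $o(1)$ with marks at least as large. Since $\mathcal C$ is closed, Lemma \ref{le6} a), (\ref{s3}) and (\ref{s4}) yield
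\[
\limsup_{n\to\infty}\PROB\{\hat y\in\mathcal C\}\le\PROB\{D_\zeta(\mathcal P_1,\dots,\mathcal P_r)\ge-\zeta\}.
\]
For the Poisson processes, $W+\zeta(1+\|y\|^2)$ exceeds a given level for only finitely many tuples, and the maximizer of $W$ is unique. As $\zeta\downarrow0$, the right-hand side therefore decreases to $\PROB\{T\in\mathcal C\}$. The portmanteau theorem proves a). \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Write $g=g_1$ and let $\cE_0$ be the set of $e\in\cE$ with $\theta\le2\rho$. We expand $nF$ on $\cE_0$ up to errors $o(\sqrt n\rho)$.

\emph{First step: the signal term.} Let $f_e$ be the conditional expectation of $m(X)$ given the cell of $e^TX$. Since $h\le\rho$, we have $|m-f_e|\le C\rho$, and the jumps of $f_e$ are $O(\rho)$. Its penalty is therefore $O(1+K\rho^2)=O(1)$. By Hoeffding's inequality in each cell, replacing $f_e$ by the empirical cell means lowers the sum of squares by $O_\prec(K\rho^2)$. Each exceptional point changes the minimal sum of squares by $O(\rho^2)$. One more application of Hoeffding's inequality gives
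\[
V(e)=n\,\EXP|m(X)-f_e(X)|^2+O_\prec(1).
\]

Use the coordinates $(u,v)$ of $O^TX$ from the proof of Lemma \ref{le5}. Then $m(X)=g(u)+\chi$ with $\chi=-g'(u)t^Tv+O(\rho^2)$. The expected conditional variances of $g'(u)t^Tv$ given $u$, and given the cell, are minima of mean squared errors over predictors bounded by $C\rho$. A change of the law by $O(\rho)$ in total variation thus changes them by $O(\rho^3)$. Under $f$ the first equals $Q(t)$, and under $\bar f$ the two differ by $O(\rho^2h)$.

Hence $\EXP\Var(\chi\mid u)$ and $\EXP\Var(\chi\mid\text{cell})$ both equal $Q(t)+O(\rho^3)$. Their difference is $\EXP\Var(\EXP(\chi\mid u)\mid\text{cell})$. Consequently
\begin{align*}
\EXP|m(X)-f_e(X)|^2&=\EXP\Var(\chi\mid u)+\EXP\Var\big(g(u)+\EXP(\chi\mid u)\,\big|\,\text{cell}\big)\\
&=Q(t)+O(\rho^3+h^2).
\end{align*}
So $V(e)=nQ(t)+o_{\PROB}(\sqrt n\rho)$ uniformly on $\cE_0$.

\emph{Second step: the linear term.} Let $\pi_i=g'(c_1^TX_i)(X_i-\EXP(X_i\mid c_1^TX_i))$. These vectors lie in $c_1^\perp$ and have covariance $\Sigma$. By Lemma \ref{le2}, the network constructed in the second step of its proof minimizes the quadratic problem defining $V(e)$ up to $C\zeta n\rho^2$. Its residual vector is therefore within $C\sqrt{\zeta n}\,\rho$ of $(\Id-\tilde S)\bmm$. With probability tending to one it is also within this distance of $(-t^T\pi_i)_i$, because $\EXP|\phi_t(X_i)-t^T\pi_i|^2\le\zeta\|t\|^2/2$. As $\zeta$ is arbitrary,
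\[
\max_{e\in\cE_0}\big\|(\Id-\tilde S)\bmm+(t^T\pi_i)_i\big\|=o_{\PROB}(\sqrt n\rho).
\]
These vectors are independent of $\eps$. Moreover, by Lemma \ref{le4} and $\kappa<1/2$,
\[
\eps^TS(e)\eps-\tau^2\mu(c_1)\prec\sqrt K+K\rho\le n^{-\eta}\sqrt n\rho.
\]
With $U_n=\sum_i\eps_i\pi_i$, Lemma \ref{le1} and Markov's inequality given the design now yield
\begin{equation}\label{quad}
nF(e)=C_n+nQ(t)-2t^TU_n+\Delta(e),\qquad\frac1{|\cE_0|}\sum_{e\in\cE_0}\Delta(e)^2=o_{\PROB}(n\rho^2).
\end{equation}

\emph{Third step: the fitted polynomial.} By Theorem \ref{th1}, $\|\hat\bc-\bc\|=o_{\PROB}(\rho)$. With probability tending to one, the directions used in the fit thus belong to $\cE_0$ and include all those with $\theta\le\rho/2$. Let $z_0$ be the projection of $c_1$ onto $\hat\bc^\perp$. Then $t=z(e)-z_0+O(\rho^2)$. So (\ref{quad}) remains true with $z(e)-z_0$ in place of $t$, where $Q$ is extended to $\R^d$ by projecting onto $c_1^\perp$.

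Since $I_n\rho^{d-1}\to\infty$, the law of large numbers applies to the restarts with $\theta\le\rho/2$. They make up a fraction of $\cE_0$ which is bounded away from zero. Furthermore, the supremum of any quadratic polynomial on $\{\|z\|\le\rho\}$ is at most $C$ times its root mean square over these restarts. Least squares is an orthogonal projection, so $n$ times the fitted polynomial equals
\[
C_n+nQ(z-z_0)-2(z-z_0)^TU_n+o_{\PROB}(\sqrt n\rho)
\]
uniformly on that ball. The remainder is a quadratic polynomial, with gradient $o_{\PROB}(\sqrt n)$ at $z_0$ and Hessian $o_{\PROB}(n)$. Hence $z^*-z_0=\Sigma^{-1}U_n/n+o_{\PROB}(n^{-1/2})$. Finally, $\tilde\bc-\bc=z^*-z_0+O_{\PROB}(\rho^2)$ and $\rho^2=o(n^{-1/2})$. The central limit theorem for $U_n$ completes the proof. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AGG} Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} \textbf{17}, 9--25.
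\bibitem{BDJ} Balabdaoui, F., Durot, C., and Jankowski, H. (2019). Least squares estimation in the monotone single index model. \emph{Bernoulli} \textbf{25}, 3276--3310.
\bibitem{BG} Balabdaoui, F., and Groeneboom, P. (2020). Profile least squares estimators in the monotone single index model. arXiv:2001.05454.
\bibitem{BBSS} Bietti, A., Bruna, J., Sanford, C., and Song, M. J. (2022). Learning single-index models with shallow neural networks. \emph{Adv. Neural Inf. Process. Syst.} \textbf{35}.
\bibitem{BKK} Braun, A., Kohler, M., and Krzy\.zak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv:1912.05436.
\bibitem{BKW} Braun, A., Kohler, M., and Walk, H. (2019). On the rate of convergence of a neural network regression estimate learned by gradient descent. arXiv:1912.03921.
\bibitem{CCJ} Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} \textbf{30}, 176--200.
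\bibitem{CCK} Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} \textbf{162}, 47--70.
\bibitem{DS} Diaconis, P., and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} \textbf{5}, 175--191.
\bibitem{Fr} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3}, 100--118.
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{Ha} Hall, P. (1989). On projection pursuit regression. \emph{Ann. Statist.} \textbf{17}, 573--588.
\bibitem{HHI} H\"ardle, W., Hall, P., and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} \textbf{21}, 157--178.
\bibitem{KP} Kim, J., and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} \textbf{18}, 191--219.
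\bibitem{Ko} Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} \textbf{47}, 1663--1687.
\bibitem{LMV} Lanteri, A., Maggioni, M., and Vigogna, S. (2020). Conditional regression for single-index models. arXiv:2002.10008.
\bibitem{MTM} Maddison, C. J., Tarlow, D., and Minka, T. (2014). A$^*$ sampling. \emph{Adv. Neural Inf. Process. Syst.} \textbf{27}.
\bibitem{NS} Newey, W. K., and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} \textbf{61}, 1199--1223.
\bibitem{Pic} Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} \textbf{145}, 51--73.
\bibitem{Pit} Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
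\bibitem{Re} Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}, 389--434.
\end{thebibliography}

\end{document}
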